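# Hetero-associative neural networks replay sequences at the thermodynamic speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-directional associative memory (TAM) steps through a stored sequence by modulating three gains on symmetric Hebbian couplings. We determine how little heat this requires. Consider heat-bath dynamics with $N$ neurons per layer, $K\le\gamma_0N$ random patterns for a small constant $\gamma_0$, and a large time $\tau$ per pattern. We prove that suitably shaped periodic gains sustain the replay for a time exponential in $N$, with mean entropy production $O(N/\tau)$ per pattern. Recalling an $N$-bit pattern can therefore cost much less than $k_BT$. For every $\varepsilon>0$, at a small enough extensive load, one pulse shape achieves $(\pi^2/2+\varepsilon)N/\tau$. In the limit of slow and accurate replay, no heat-bath network can improve on the constant $\pi^2/2$, whatever its couplings, hidden neurons or external fields. The upper bounds follow from an adiabatic theorem, uniform in $N$, for general Hebbian networks at small extensive load. The cost of generating the gains is not counted.

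## 1 Introduction

Hetero-associative memories, introduced by Kosko [2], store associations in symmetric couplings between layers of neurons. Sequences are usually stored in another way, through asymmetric couplings that push each pattern toward its successor [3–6]. Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi [1] observed that three layers make the asymmetry unnecessary. In their TAM the three links are switched on in rotation, and simulations with a few patterns show the sequence travelling around the network. They stress that, unlike earlier models, this one preserves detailed balance.

We ask what detailed balance gains. The natural measure is heat, since a network in equilibrium dissipates nothing. The square-wave switching of [1] does not exploit this: it costs order $Nk_BT$ per pattern, however slowly it is run. We show that changing only the shape of the pulses makes the same network optimal. For slow and accurate replay, the least heat per pattern among all networks of heat-bath neurons is

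$$
\frac{\pi^2}{2}\,\frac{N}{\tau}\,k_BT ,
$$

and the TAM approaches this value arbitrarily closely at small extensive load. The competitors may use asymmetric or many-body couplings, or a controller that knows the patterns and steers each neuron separately. The TAM uses three periodic numbers that contain no information about the patterns.

Several ingredients have a long history. Moving information at vanishing cost with a multi-phase clock goes back to Keyes and Landauer [8] and Likharev [9]; see also reversible ratchets [10] and driven Brownian clocks [11]. The $1/\tau$ law for a fixed system is the theory of thermodynamic length [12, 13]. Optimal protocols for a single bit are studied in [14, 15], and our lower bound reduces to that problem by convexity. Closest in subject, Rooke, Krotov, Balasubramanian and Wolpert [7] use mean-field theory to compute work and entropy production in associative memories below saturation. We know of no earlier rigorous determination of the dissipation of a Hebbian network at extensive load.

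The difficulty is uniformity in $N$. The usual slow-driving expansion assumes that the system has time to equilibrate, but an equilibrated memory has forgotten its place in the sequence. We must work inside a moving metastable state, exposed to the crosstalk of order $N$ other patterns. A hydrodynamic limit is too coarse, since its $o(N)$ errors can exceed the quantity we want. The stability of retrieval states at small load is classical [17, 18], but does not control dissipation. Spectral criteria for fast relaxation [19, 20] require weak couplings. Our main tool is a pointwise gradient estimate in the spirit of Bakry and Émery [21] (see [22] for discrete versions), localized to the retrieval state.

Sec. 2 defines the model and states the adiabatic theorem and the speed limit. Sec. 3 applies them to the TAM, and Sec. 4 discusses the scope of the results. The proofs are in Apps. A–C.

## 2 Driven Hebbian networks: theory

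### 2.1 Definitions

We set $k_BT=1$, absorbing the inverse temperature into the couplings. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

A *heat-bath network* is a finite family of spins $\sigma_i=\pm1$ in which spin $i$ flips at rate

$$
c_i=\tfrac12(1-\sigma_i\tanh h_i).
$$

The field $h_i$ is a bounded function of time and of the other spins, piecewise continuous in time. Thus each neuron is updated once per unit time on average.

Let $p_t$ be the law at time $t$, let $\sigma^{(i)}$ be $\sigma$ with spin $i$ flipped, and put $\alpha_i(\sigma)=p_t(\sigma)c_i(\sigma)$. The entropy production [24] is

$$
\Sigma(t)=\int_0^tI(u)\,du,\qquad
I=\frac12\sum_{\sigma,i}\big(\alpha_i(\sigma)-\alpha_i(\sigma^{(i)})\big)\log\frac{\alpha_i(\sigma)}{\alpha_i(\sigma^{(i)})}\ge0 .
\tag{2.1}
$$

The mean heat released is $\Sigma(t)$ minus the increase in the Shannon entropy of $p_t$. The two differ by at most $\log2$ per neuron, however long the process runs.

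A *Hebbian network* has $L$ layers of $N$ spins. It stores $K$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$, the columns of a matrix $\Xi$. Put $X=\mathrm{Id}_L\otimes\Xi/\sqrt N$. The vector of Mattis magnetizations is

$$
m(\sigma)=X^{\mathsf T}\sigma/\sqrt N\in\mathbb R^{LK},\qquad m^a_\mu=\frac1N\,\xi^\mu\cdot\sigma^a .
$$

Given symmetric $LK\times LK$ matrices $A_s$, let $W_s$ be $XA_sX^{\mathsf T}$ with its diagonal removed. The Hamiltonian and the fields are

$$
H_s(\sigma)=-\tfrac12\sigma^{\mathsf T}W_s\sigma,\qquad h=W_s\sigma .
$$

We drive the network by setting $s=t/\tau$. A prime denotes $d/ds$.

For $\theta=(\theta^a)\in\mathbb R^{LK}$ and $\xi$ uniform on $\{\pm1\}^K$, define

$$
\Phi(\theta)^a=\mathbb E[\xi\tanh(\xi\cdot\theta^a)],\qquad
\chi(\theta)=D\Phi(\theta)=\bigoplus_a\mathbb E[\xi\xi^{\mathsf T}\operatorname{sech}^2(\xi\cdot\theta^a)] .
$$

The usual low-storage self-consistency equation is $m=\Phi(Am)$.

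**Definition.** A *stable branch with constant $B\ge1$* is a continuous, piecewise $C^1$ path $(A_s,\bar m_s)_{s\ge0}$ such that, with $\theta_s=A_s\bar m_s$ and $\chi_s=\chi(\theta_s)$,

$$
\bar m_s=\Phi(\theta_s),\qquad
\|A_s\|,\ \|A'_s\|,\ |\bar m'_s|\le B,\qquad
\chi_s^{1/2}A_s\chi_s^{1/2}\preceq(1-1/B)\,\mathrm{Id}.
\tag{2.2}
$$

Its *friction* is $\zeta(s)=\theta_s'^{\mathsf T}\chi_s\theta_s'$. We write $\Omega_s(r)=\{\sigma:|m(\sigma)-\bar m_s|\le r\}$.

These conditions involve only the low-storage equations and only local stability. They do not depend on the realization of the patterns.

### 2.2 Stochastic thermodynamics investigation

**Theorem 1 (adiabatic law at extensive load).** Given $L$, $B$ and $\varepsilon>0$, there are $r,\gamma_0,\tau_0,c,C>0$ with the following property. Let $N$ be large and $K\le\gamma_0N$. With probability at least $1-e^{-cN}$ over the patterns, the statements below hold for every stable branch with constant $B$, every $\tau\ge\tau_0$, every integer $n\ge1$ with $n\tau\le e^{cN}$, and every initial law supported on $\Omega_0(r)$.

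(a) With probability at least $1-e^{-cN}$, we have $|m(\sigma(t))-\bar m_{t/\tau}|\le\varepsilon$ for all $t\le n\tau$.

(b) The entropy production satisfies

$$
\Sigma(n\tau)\le\frac N\tau\Big(\int_0^n\zeta(s)\,ds+\varepsilon n\Big)+CN .
$$

The term $CN$ is absent if the network starts in *local equilibrium*, that is, from the Gibbs measure of $H_0$ conditioned on $\Omega_0(r)$.

(c) If $\theta'$ also has total variation at most $B$ on every unit interval, then

$$
\Sigma(n\tau)\ge\frac N\tau\Big(\int_0^n\zeta(s)\,ds-\varepsilon n\Big).
$$

The threshold $\tau_0$ does not depend on $N$, and the error $\varepsilon$ is multiplied by $1/\tau$. In particular, the crosstalk causes no residual hysteresis as the driving slows down.

The next bound makes no assumption on the architecture.

**Theorem 2 (speed limit).** In any heat-bath network, single out $N$ spins and two vectors $\xi,\tilde\xi\in\{\pm1\}^N$ at Hamming distance $d_H$. Suppose that these spins have mean overlap at least $1-\varepsilon$ with $\xi$ at time $t$, and with $\tilde\xi$ at time $t+\tau$. Then, for an absolute constant $C_1$,

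$$
\Sigma(t+\tau)-\Sigma(t)\ge\frac{\pi^2d_H-C_1(\sqrt\varepsilon+\tau^{-1/2})N}{\tau}.
$$

Theorems 1 and 2 are proved in Apps. A and B.

## 3 Three-directional associative memory: applications

Take $L=3$ and read layer indices modulo 3. A *program* is a sequence of permutations $f_0,f_1,\dots$ of $\{1,\dots,K\}$, together with an initial label $\mu_0$. Put $\mu_{k+1}=f_k(\mu_k)$. A *pulse* is a function $g\ge0$ supported in $[-2,1]$. The cost function is

$$
H_s(\sigma)=-\sum_{k\ge0}g(s-k)\,(\sigma^{k+1})^{\mathsf T}J_{f_k}\sigma^k,
\qquad J_f=\frac1N\sum_{\mu}\xi^{f(\mu)}(\xi^\mu)^{\mathsf T}.
\tag{3.1}
$$

We call the $k$-th term *link $k$*. At most three links are active at a time. If every $f_k$ is the shift $\mu\mapsto\mu+1$, then (3.1) is the sequence model of [1, Sec. 3.4], with fixed synapses and three gains of period $3\tau$.

As in [1], the task is to run through consecutive triplets. We say that the network *replays with overlap $x$* if, at each time $k\tau$ with $1\le k\le n$, the layers $k,k+1,k+2$ have overlap at least $x$ with $\xi^{\mu_k},\xi^{\mu_{k+1}},\xi^{\mu_{k+2}}$ respectively.

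In Theorems 3 and 4, *at small load and slow speed* has the following meaning. There are $\gamma_0,\tau_0,c,C>0$, depending only on the pulse and on $\varepsilon$, such that for large $N$ and $K\le\gamma_0N$, with probability at least $1-e^{-cN}$ over the patterns, the claim holds for all programs, all $\tau\ge\tau_0$ and all $n\ge 1$ with $n\tau\le e^{cN}$. The network starts from $(\xi^{\mu_0},\xi^{\mu_1},\xi^{\mu_2})$ or from local equilibrium. In the second case the term $CN$ is absent. Both theorems are proved in App. C.

### 3.1 Task 1: Replay with vanishing heat

Consider first the square wave of [1], namely $g=\beta\mathbf 1_{[-1,0)}$. Suppose that $\|\Xi^{\mathsf T}\Xi/N-\mathrm{Id}\|\le\varepsilon\le1$, and that at time $k\tau$ the layers $k$ and $k+1$ have mean overlap at least $1-\varepsilon$ with their patterns.

The link switched off at that time has mean energy $-\beta N(1-O(\sqrt\varepsilon))$. Layer $k+2$ has been isolated for a time $\tau$, so the link switched on has mean energy at most $2\beta Ne^{-\tau}$ in absolute value. The switch therefore requires mean work at least

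$$
\beta N\big(1-O(\sqrt\varepsilon)-2e^{-\tau}\big).
$$

The energy stays $O(N)$, so over many steps this work becomes heat. Slowing down does not help.

Now let consecutive pulses overlap:

$$
g(s)=\beta\cos\big(\tfrac\pi2(s+\tfrac12)\big)\quad\text{for }|s+\tfrac12|\le1,\qquad g(s)=0\quad\text{otherwise}.
\tag{3.2}
$$

**Theorem 3.** For every $\beta>1$ there are $x_\beta>0$ and $Z_\beta\in(0,\infty)$, given in App. C.1, with the following property. For every $\varepsilon>0$, at small load and slow speed, the TAM with pulse (3.2) replays with overlap $x_\beta-\varepsilon$ with probability at least $1-e^{-cN}$, and

$$
(Z_\beta-\varepsilon)\frac{nN}{\tau}\le\Sigma(n\tau)\le(Z_\beta+\varepsilon)\frac{nN}{\tau}+CN .
$$

For example, take $\tau=N^3$ and start in local equilibrium. A pass through all $K$ patterns then has *total* entropy production $O(1/N)$.

The pulse (3.2) gives $\|A_s\|=\beta$, so for $\beta<1$ the self-consistency equation has only the zero solution. Theorem 3 thus covers every noise level below the critical one for this pulse.

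### 3.2 Task 2: Replay at the speed limit

The pulse (3.2) erases a layer before rewriting it. This is wasteful, because half of its neurons already have the right value. A better strategy locks two layers together through a strong link and lets both act on the third.

The third layer then feels approximately the field $a\,\xi^{\mu_k}+b\,\xi^{\mu_{k+3}}$, where $a$ and $b$ are the other two gains. The old pattern arrives *backward* through link $k$, which is possible because the couplings are symmetric. Neurons on which the two patterns agree feel $a+b$, and the others feel $a-b$. Two global gains can therefore keep the first group fixed and steer the second, without knowing which neuron belongs to which group.

Fix a large $G$ and put $\ell=\int_{-G}^G(\operatorname{sech}x+G^{-3/2})\,dx$. Let $d:[0,1]\to[-G,G]$ solve

$$
d'=-\frac{\ell}{\operatorname{sech}d+G^{-3/2}},\qquad d(0)=G,
$$

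so that $d(1)=-G$. For $0\le s\le1$ define

$$
\begin{aligned}
g(s)&=a(s)=\max\{d,\tfrac12(\sqrt G+d),0\},\\
g(s-1)&=G,\\
g(s-2)&=b(s)=\max\{-d,\tfrac12(\sqrt G-d),0\}.
\end{aligned}
\tag{3.3}
$$

This pulse is continuous, with $a-b=d$ and $a+b=\max\{\sqrt G,|d|\}$.

**Theorem 4 (the TAM attains the speed limit).** For every $\varepsilon\in(0,1)$ there is $G$ such that, at small load and slow speed, the following hold.

(i) The TAM with pulse (3.3) replays with overlap $1-\varepsilon$, both in the mean and with probability at least $1-e^{-cN}$, and

$$
\Sigma(n\tau)\le\Big(\frac{\pi^2}2+\varepsilon\Big)\frac{nN}\tau+CN .
$$

(ii) Suppose that $\mu_{k+3}\ne\mu_k$ for all $k$, as for the shift with $K\ge4$. Every heat-bath network containing three layers that replay with mean overlap $1-\varepsilon$ has

$$
\Sigma(n\tau)\ge\Big(\frac{\pi^2}2-C_2\sqrt\varepsilon\Big)\frac{nN}\tau ,
$$

where $C_2$ is an absolute constant.

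### 3.3 Task 3: Input-driven and reversed sequences

Theorems 3 and 4 hold for all programs at once. Consider an automaton with $K$ states in which each input letter permutes the states. Give each pair of layers one Hebbian matrix per letter, and send the pulse to the matrix of the current letter. The network then runs the automaton on exponentially long inputs, with entropy production $O(N/\tau)$ per transition.

Composing a stable branch with a piecewise $C^1$, 1-Lipschitz change of parameter gives another stable branch. By Theorem 1(a,b), the same synapses therefore support pauses and backward replay, with a bound of the same order.

A two-layer network with a single gain cannot advance in this way. If $A_s=g(s)A$, the stable solutions $(g,m)$ form a one-dimensional manifold on which $g$ is a local coordinate. Hence $g$ is injective on each connected component, and a stable branch returns to the same state whenever its gain returns to the same value.

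## 4 Conclusions

The detailed balance emphasized in [1] has a quantitative consequence. A three-layer Hebbian network can replay extensively many patterns for exponentially long times with vanishing heat per pattern. In the slow and accurate limit it is as efficient as any heat-bath network.

The results have three restrictions. The load $\gamma_0$ is small and depends on the pulse and the accuracy, so we do not reach the replica-symmetric retrieval boundary of [1]. The constant $\pi^2/2$ refers to heat-bath updates at unit rate and to the task of displaying consecutive triplets. Finally, we count all the work that the gains do on the network, but not the losses of the device that generates them.

For machine learning hardware, the results show that optimal efficiency does not require addressing individual neurons. For neuroscience, they give a model in which one global rhythm sets the speed and direction of replay without changing any stored association. It remains open whether dissipation can vanish throughout the retrieval region, or whether glassy hysteresis appears first.

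## A Proof of the adiabatic law

Here $C$ and $O(\cdot)$ depend only on $L$ and $B$, and $N$ is large. We write $o_*$ for a quantity bounded by $e^{-c'N}$, where $c'>0$ depends only on $L,B,\varepsilon$. The exponent $c$ of Theorem 1 is chosen last.

Put $R=2B\sqrt L$. For unit vectors $z$ we have $\mathbb E(\xi\cdot z)^2=1$ and $\mathbb E(\xi\cdot z)^4\le3$. Hence $\Phi$ and $\chi$ are Lipschitz, uniformly in $K$. By Cauchy–Schwarz and Chebyshev, $\mathbb E[(\xi\cdot z)^2;|\xi\cdot\theta^a|>4R]\le1/2$ when $|\theta|\le R$. Therefore

$$
C^{-1}\mathrm{Id}\preceq\chi(\theta)\preceq\mathrm{Id}\qquad(|\theta|\le R).
\tag{A.1}
$$

### A.1 The patterns

Let $S(\theta)=\operatorname{diag}\operatorname{sech}^2(\sqrt NX\theta)$.

**Lemma A.1.** For every $\eta>0$ there is $\rho>0$ such that the following holds for every $\kappa>0$. If $\gamma_0$ is small enough, then outside an event of exponentially small probability, $\|X\|\le2$ and:

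(P1) $\|EX\|\le\eta$ for every diagonal $E$ with $|E_{ii}|\le2$ and $\sum_iE_{ii}^2\le\rho^2N$.

(P2) For all $|\theta|\le R$,

$$
\|X^{\mathsf T}S(\theta)X-\chi(\theta)\|\le\kappa,\qquad
|N^{-1/2}X^{\mathsf T}\tanh(\sqrt NX\theta)-\Phi(\theta)|\le\kappa .
$$

*Proof.* A $p\times K$ Rademacher matrix has norm at most $\sqrt p+C(\sqrt K+u)$ with probability at least $1-2e^{-u^2}$ [23, Thm. 4.6.1]. This gives $\|X\|\le2$. If $\gamma_0\le x$, a union bound also shows that every submatrix of $X$ with at most $xN$ rows has norm at most $C\sqrt{x\log(e/x)}$. Choose $x$ to make this at most $\eta/4$, and put $\rho^2=x\eta^2/16$. At most $xN$ entries of $E$ exceed $\eta/4$ in absolute value. Separating them from the others gives (P1).

For (P2), fix $\theta$, a layer, and a unit vector $z\in\mathbb R^K$. The corresponding quadratic form of $X^{\mathsf T}S(\theta)X$ is an average of $N$ independent variables, each dominated by a copy of $(\xi\cdot z)^2$. By Bernstein's inequality, it deviates from its mean by more than a small $\kappa'$ with probability at most $2e^{-\kappa'^2N/C}$.

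Take a union bound over a $1/4$-net of $z$ and a fine net of $\theta$. These nets have $e^{C(\kappa')K}$ points. Between net points, use the Lipschitz bound for $\chi$, and (P1) with $\kappa'$ in place of $\eta$. This gives the first estimate with error $O(\kappa')$. Integrating it along $[0,\theta]$ gives the second. Take $\kappa'$ small. ∎

Fix such patterns. Each row of $X$ has squared norm $K/N$, so

$$
\|W_s-XA_sX^{\mathsf T}\|\le B\gamma_0,\qquad \max_i\sum_j(W_s)_{ij}^2\le C\gamma_0 .
\tag{A.2}
$$

The same bounds hold for $W'_s$ and $A'_s$. We always take $\gamma_0\le\kappa^2$.

### A.2 Tracking the branch

Write $q=\tanh h$, and define

$$
M(t)=\sigma(t)-e^{-t}\sigma(0)-\int_0^te^{-(t-u)}q(u)\,du .
$$

**Lemma A.2.** For $\gamma_0$ small in terms of $\kappa$, there is $c_1>0$ such that, from any initial state,

$$
\mathbb P\Big(\sup_{u\le t}|X^{\mathsf T}M(u)|>\kappa\sqrt N\Big)\le(1+t)e^{-c_1N}.
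$$

*Proof.* We have $M_i(t)=\int_0^te^{-(t-u)}d\mathcal M_i(u)$, where $\mathcal M_i$ is the compensated jump martingale of $\sigma_i$. Its jumps have size 2 and rate at most 1, and different spins do not jump together.

Let $z\in\mathbb R^{LN}$. For the coordinates with $|z_i|\le1$, use the exponential martingale and the bound $e^x-1-x\le2x^2$ for $|x|\le2$. For the others, $|M_i|\le2$ gives $z_iM_i\le2z_i^2$. Together these yield $\mathbb Ee^{z\cdot M(t)}\le e^{4|z|^2}$. A net argument then gives

$$
\mathbb P\big(|X^{\mathsf T}M(t)|>\kappa\sqrt N/2\big)\le5^{LK}e^{-\kappa^2N/C}.
$$

Apply this on a time grid of mesh $\Delta=\kappa^2/C$. Except with exponentially small probability, a grid interval contains at most $2L\Delta N$ updates. Within that interval $M$ then moves by at most $\kappa\sqrt N/4$. ∎

On the event controlled by Lemma A.2, the vector $y=m-X^{\mathsf T}M/\sqrt N$ is within $\kappa$ of $m$. It satisfies $\dot y=-y+X^{\mathsf T}q/\sqrt N$. By (P2) and (A.2),

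$$
\dot y=-y+\Phi(A_{t/\tau}y)+O(\kappa).
\tag{A.3}
$$

Put $x=y-\bar m_s$ and $U=x^{\mathsf T}\chi_s^{-1}x$. Then $\dot x=(\chi_sA_s-\mathrm{Id})x+O(|x|^2+\kappa+1/\tau)$. By (2.2) and (A.1),

$$
\dot U\le-\frac2BU+C|x|\big(|x|^2+\kappa+1/\tau\big)+\frac C\tau|x|^2 .
$$

Since $U$ is comparable to $|x|^2$, there are $\delta_0>0$ and $C_0\ge1$, depending only on $L$ and $B$, with the following property. If $\sigma(0)\in\Omega_0(\delta_0)$ and $\kappa+1/\tau$ is small, then on the same event

$$
|m(\sigma(t))-\bar m_{t/\tau}|\le C_0\big(e^{-t/C_0}|m(\sigma(0))-\bar m_0|+\kappa+1/\tau\big).
\tag{A.4}
$$

The same holds for the *frozen* dynamics, in which $s$ is held fixed.

We choose the parameters in the following order.

1. Take $\eta$ small in terms of $L,B,\varepsilon$, and take $\rho$ from Lemma A.1.
2. Take $\delta$ much smaller than $\delta_0,\eta,\rho$. Put $r=\delta/(8C_0^2)$ and $r_1=2C_0r$.
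3. Take $\kappa$ and $\tau_0^{-1/2}$ much smaller than $r$.
4. Take $\gamma_0$ small.

If $c\le c_1/2$, then (A.4) gives

$$
\mathbb P\big(\sigma(t)\in\Omega_{t/\tau}(r_1)\text{ for all }t\le n\tau\big)=1-o_* .
\tag{A.5}
$$

This proves (a). Also by (A.4), the frozen dynamics started in $\Omega_s(3r_1)$ leaves $\Omega_s(\delta)$ before time $t$ with probability at most $(1+t)e^{-c_1N}$.

### A.3 Local equilibrium

Put $\bar h_s=\sqrt NX\theta_s$ and $\bar q_s=\tanh\bar h_s$. Independent spins with means $\bar q_s$ satisfy $\mathbb E|m-\bar m_s|^2\le\kappa^2+L\gamma_0$. Hence $\Omega_s(r)$ is not empty.

Let $\mathcal Z_s(\Omega)=\sum_{\sigma\in\Omega}e^{-H_s(\sigma)}$. By (A.4), there is a fixed time at which the frozen dynamics, started anywhere in $\Omega_s(\delta)$, lies in $\Omega_s(r)$ with probability $1-o_*$. By detailed balance, the Gibbs-weighted flow from $\Omega_s(\delta)\setminus\Omega_s(r)$ to $\Omega_s(r)$ over that time equals the reverse flow. Therefore

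$$
\mathcal Z_s\big(\Omega_s(\delta)\setminus\Omega_s(r)\big)\le o_*\,\mathcal Z_s(\Omega_s(r)).
\tag{A.6}
$$

Let $\nu_s$ be the Gibbs measure conditioned on $\Omega_s(2r_1)$. Put $F(s)=-\log\mathcal Z_s(\Omega_s(2r_1))$ and $V_s=H'_s$. Then

$$
F(n)-F(0)=\int_0^n\nu_s(V_s)\,ds+n\,o_* .
\tag{A.7}
$$

Indeed, for $|s-s_0|\le r/B$, the fixed set $\Omega_{s_0}(2r_1)$ lies between $\Omega_s(r)$ and $\Omega_s(\delta)$. By (A.6), using this set changes $F(s)$ and $\nu_s(V_s)$ by $o_*$. For a fixed set the identity is exact. Summing over such intervals gives (A.7).

### A.4 A gradient estimate in the retrieval state

Fix $s$ and omit it from the notation. Let $D_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. The frozen generator is

$$
\mathcal Lf=\sum_j(q_j-\sigma_j)D_jf .
$$

Put $P_t=e^{t\mathcal L}$, $\bar S=S(\theta)$ and $T_{ij}=D_iq_j$.

By the mean value theorem, $T_{ij}=W_{ij}\operatorname{sech}^2\tilde h$ for some $\tilde h$ with $|\tilde h-h_j|\le2|W_{ij}|$. Since $c_j\ge\frac14\operatorname{sech}^2h_j$, (A.2) gives

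$$
\max_i\sum_jT_{ij}^2/c_j\le C\gamma_0 .
\tag{A.8}
$$

Moreover, $T_{ij}=W_{ij}\operatorname{sech}^2h_j+O(W_{ij}^2)$. The error matrix has row and column sums $O(\gamma_0)$, hence norm $O(\gamma_0)$. On $\Omega(\delta)$ we have $|h-\bar h|\le C\delta\sqrt N$, so (P1) applies to $\operatorname{diag}\operatorname{sech}^2h-\bar S$. Thus

$$
\|T\|\le C\ \text{ everywhere},\qquad \|T-XAX^{\mathsf T}\bar S\|\le C\eta\ \text{ on }\Omega(\delta).
\tag{A.9}
$$

**Lemma A.3.** There is $c_2>0$ such that, for all $f$, all $\sigma\in\Omega(3r_1)$ and all $t\le t_*:=c_2N$,

$$
|DP_tf(\sigma)|^2\le Ce^{-t/B}\max_{\Omega(\delta)}|Df|^2+o_*\max|Df|^2 .
$$

*Proof.* Let $\Lambda=\bar S+w\,\mathrm{Id}$, where $w\in(0,1)$ is a small constant depending only on $L$ and $B$. By (P2), $X^{\mathsf T}\Lambda X=\chi+O(w+\kappa)$. The nonzero eigenvalues of $\Lambda^{1/2}XAX^{\mathsf T}\Lambda^{1/2}$ are those of $(X^{\mathsf T}\Lambda X)^{1/2}A(X^{\mathsf T}\Lambda X)^{1/2}$. By (2.2) and (A.1), they are at most $1-1/B+C(w+\kappa)$.

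Now use (A.9), $\bar S=\Lambda-w\,\mathrm{Id}$, and $w|v|^2\le v^{\mathsf T}\Lambda v$. On $\Omega(\delta)$ we obtain

$$
v^{\mathsf T}\Lambda Tv\le\Big(1-\frac1B+C\sqrt w+\frac{C\eta}w\Big)v^{\mathsf T}\Lambda v\le\Big(1-\frac3{4B}\Big)v^{\mathsf T}\Lambda v ,
\tag{A.10}
$$

by choosing first $w$ and then $\eta$ small.

Set $v=DP_tf$. The product rule $D_i(fg)=fD_ig+gD_if-2\sigma_iD_if\,D_ig$ gives the exact equation

$$
\partial_tv_i=\mathcal Lv_i-v_i+(Tv)_i-2\sigma_i\sum_jT_{ij}D_jv_i .
$$

Also $\mathcal L(v_i^2)-2v_i\mathcal Lv_i=4\sum_jc_j(D_jv_i)^2$. Hence $\varphi=v^{\mathsf T}\Lambda v$ satisfies

$$
\partial_t\varphi=\mathcal L\varphi-2\varphi+2v^{\mathsf T}\Lambda Tv-4\sum_{i,j}\Lambda_{ii}\big[c_j(D_jv_i)^2+\sigma_iv_iT_{ij}D_jv_i\big].
$$

Completing the square bounds the last term by $\sum_i\Lambda_{ii}v_i^2\sum_jT_{ij}^2/c_j$. By (A.8), this is at most $C\gamma_0\varphi$. Consequently $\partial_t\varphi\le(\mathcal L+k)\varphi$, where $k=-1/B$ on $\Omega(\delta)$ and $k=C$ elsewhere.

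The Feynman–Kac formula now gives

$$
\varphi_t(\sigma)\le\mathbb E_\sigma\Big[e^{\int_0^tk(\sigma(u))du}\varphi_0(\sigma(t))\Big]
\le e^{-t/B}\max_{\Omega(\delta)}\varphi_0+e^{Ct}(1+t)e^{-c_1N}\max\varphi_0 .
$$

Choose $c_2$ small, and use $w|v|^2\le\varphi\le2|v|^2$. ∎

### A.5 Solving the Poisson equation

**Lemma A.4.** For every $s$ at which the branch is differentiable, there is a function $u_s$ with $\max|u_s|\le CN^2$ such that, on $\Omega_s(2r_1)$,

$$
V_s+\mathcal L_su_s=\nu_s(V_s)+o_*,\qquad |Du_s+\bar h'_s|\le C\eta\sqrt N .
$$

*Proof.* Start from $u^0=-\bar h'\cdot\sigma$, and let $f=V+\mathcal Lu^0$. Then

$$
Df=-W'\sigma+\bar h'-T\bar h' .
$$

Everywhere, $|f|\le CN$ and $|Df|\le C\sqrt N$. On $\Omega(\delta)$, (P2), (A.2) and (A.9) give

$$
Df=\sqrt NX\big(-A'\bar m+\theta'-A\chi\theta'\big)+O(\eta\sqrt N),
$$

with the error measured in Euclidean norm. The bracket vanishes, as one sees by differentiating $\theta=A\Phi(\theta)$.

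Define $u=u^0+\int_0^{t_*}P_tf\,dt$, so that $V+\mathcal Lu=P_{t_*}f$. Lemma A.3 gives the stated gradient bound. It also gives $|DP_{t_*}f|=o_*$ on $\Omega(3r_1)$.

Any two points of $\Omega(2r_1)$ are joined by a path of at most $LN$ flips inside $\Omega(3r_1)$. To see this, flip each differing spin at an independent uniform time $U_i\in[0,1]$. The deviation of $m$ from the straight segment is

$$
Y(x)=\sum_iz_i(\mathbf 1_{U_i\le x}-x),\qquad\text{where }\ \sum_i|z_i|^2\le4L\gamma_0 .
$$

The process $Y(x)/(1-x)$ is a martingale. Doob's inequality on $[0,\frac12]$, together with symmetry, gives $\mathbb E\sup_x|Y(x)|^2\le C\gamma_0<r_1^2$. So a suitable path exists.

It follows that $V+\mathcal Lu$ is constant on $\Omega(2r_1)$, up to $o_*$. It remains to show that $\nu(\mathcal Lu)=o_*$. Transitions within $\Omega(2r_1)$ cancel by detailed balance. A flip changes $m$ by $2\sqrt K/N$, so every other transition starts outside $\Omega(r)$. These contribute $o_*$ by (A.6). ∎

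### A.6 The entropy balance

From now on, $\mathbb E$ refers to the driven process, and $s=t/\tau$. Put $\Gamma(u)=2\sum_ic_i(D_iu)^2$. We have

$$
\mathbb E\mathcal Lu=\frac12\sum_{\sigma,i}\big(\alpha_i(\sigma)-\alpha_i(\sigma^{(i)})\big)\big(u(\sigma^{(i)})-u(\sigma)\big).
$$

Apply Cauchy–Schwarz and bound the logarithmic mean by the arithmetic mean. This gives the standard current bound (compare [16])

$$
(\mathbb E\mathcal Lu)^2\le I\cdot\mathbb E\Gamma(u).
\tag{A.11}
$$

We next evaluate $\mathbb E\Gamma(u^0)=\sum_i\bar h_i'^2\,(1-\mathbb E\sigma_iq_i)$. By (A.5), $\mathbb E|q-\bar q_s|\le C\delta\sqrt N$. Since $\frac d{dt}\mathbb E\sigma=\mathbb Eq-\mathbb E\sigma$ and $|\bar q'_s|\le C\sqrt N$,

$$
|\mathbb E\sigma(t)-\bar q_s|\le C(\delta+1/\tau+e^{-t})\sqrt N\le C\delta\sqrt N\qquad(t\ge\sqrt\tau).
\tag{A.12}
$$

Thus (P1) applies to the diagonal matrix with entries $\mathbb E\sigma_iq_i-\bar q_i^2$. Together with (P2), it gives

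$$
\mathbb E\Gamma(u^0)=\bar h'^{\mathsf T}\bar S\bar h'+O(\eta N)=N(\zeta(s)+O(\eta))\qquad(t\ge\sqrt\tau).
\tag{A.13}
$$

By Lemma A.4 and (A.5), the same estimate holds for $u_s$. At all times, both expectations are at most $CN$.

*Proof of (b).* The nonequilibrium free energy $\mathcal F(t)=\mathbb EH_s+\sum_\sigma p_t\log p_t$ obeys

$$
\dot{\mathcal F}=\frac1\tau\mathbb EV_s-I .
\tag{A.14}
$$

Lemma A.4, (A.5) and (A.11) imply

$$
\dot{\mathcal F}-\frac1\tau\nu_s(V_s)
\le-I+\frac{\sqrt{I\,\mathbb E\Gamma(u_s)}+o_*}\tau
\le-\frac I2+\frac{\mathbb E\Gamma(u_s)}{2\tau^2}+\frac{o_*}\tau .
$$

Integrate, using (A.7) and (A.13):

$$
\Sigma(n\tau)\le\frac N\tau\Big(\int_0^n\zeta+C\eta n\Big)+2[\mathcal F(0)-F(0)]-2[\mathcal F(n\tau)-F(n)]+n\,o_* .
$$

The first square bracket is at most $CN$. In local equilibrium it is $o_*$, by (A.6).

For the second, let $x=o_*$ be the mass of $p_{n\tau}$ outside $\Omega_n(2r_1)$. Apply the Gibbs variational principle on this set and on its complement. This gives

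$$
\mathcal F(n\tau)\ge F(n)-CNx+x\log x+(1-x)\log(1-x)=F(n)-o_* .
$$

Finally, choose $c$ so small that $\tau\le e^{cN}$ implies $o_*\le\eta N/\tau$. This proves (b).

*Proof of (c).* Apply (A.11) to $-u^0=\bar h'\cdot\sigma$. It gives

$$
I\ge\frac2\tau\,\bar h'\cdot\frac{d}{dt}\mathbb E\sigma-\frac1{\tau^2}\mathbb E\Gamma(u^0).
$$

Integrate over $[\sqrt\tau,n\tau]$. The variation of $\bar h'$ is at most $Cn\sqrt N$. By integration by parts and (A.12),

$$
\int\bar h'\cdot d\,\mathbb E\sigma=\int\bar h'\cdot d\bar q+O(\delta nN)=N\Big(\int_0^n\zeta+O(\eta n)\Big),
$$

where we used $\bar q'=\bar S\bar h'$. Combining this with (A.13) proves (c). ∎

## B Proof of the speed limit

Write $I=\sum_iI_i$ as in (2.1), and fix a spin $i$. Given the other spins, let $x$ be the conditional probability that $\sigma_i=1$, and let $y=(1+\tanh h_i)/2$. Then

$$
I_i=\mathbb E\Big[(y-x)\Big(\log\frac y{1-y}-\log\frac x{1-x}\Big)\Big].
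$$

The integrand is a sum of two relative entropies, so it is jointly convex. The marginal $p=\mathbb P(\sigma_i=1)$ satisfies $\mathbb Ex=p$ and $\mathbb Ey=p+\dot p$. By Jensen's inequality,

$$
I_i\ge\dot p\int_p^{p+\dot p}\frac{dz}{z(1-z)}\ge\frac{\dot p^2}{p(1-p)+|\dot p|}.
$$

Hence $|\dot p|\le\sqrt{p(1-p)I_i}+I_i$.

Let $\Sigma_i$ be the integral of $I_i$ over $[t,t+\tau]$, and let $\Theta(p)=\int_0^p(z(1-z)+1/\tau)^{-1/2}dz$. By Cauchy–Schwarz, the change in $\Theta(p)$ over this interval satisfies

$$
|\Delta\Theta|\le\sqrt{\tau\Sigma_i}+\sqrt\tau\,\Sigma_i .
$$

Moreover, $\Theta(p)=2\arcsin\sqrt p+O(\tau^{-1/2})$, uniformly in $p$.

Suppose that $\xi_i\ne\tilde\xi_i$. Let $e_i$ and $\tilde e_i$ be the error probabilities of this spin at the two times. Since $2\arcsin\sqrt e\le\pi\sqrt e$, either $\tau\Sigma_i\ge\pi^2$ or

$$
\sqrt{\tau\Sigma_i}\ge\pi-\pi\big(\sqrt{e_i}+\sqrt{\tilde e_i}\big)-C\tau^{-1/2}.
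$$

In both cases, $\tau\Sigma_i\ge\pi^2-C(\sqrt{e_i}+\sqrt{\tilde e_i}+\tau^{-1/2})$, with $C$ absolute. The overlap assumption gives $\sum_i\sqrt{e_i}\le N\sqrt{\varepsilon/2}$, and likewise for $\tilde e_i$. Summing over the $d_H$ differing spins proves Theorem 2. ∎

## C The two branches of the TAM

Let $e_\mu$ be the standard basis of $\mathbb R^K$, and let $\Pi_ke_\mu=e_{f_k(\mu)}$. Link $k$ contributes the block $g(s-k)\Pi_k$ and its transpose to $A_s$. All bounds below are uniform in $K$ and in the program.

### C.1 The cosine pulse

For $|s-k|\le\frac12$, only links $k$ and $k+1$ are active. Their gains are $\beta\cos\phi$ and $\beta\sin\phi$, where $\phi=\frac\pi2(s-k+\frac12)$. We look for magnetizations $xe_{\mu_k}$, $ye_{\mu_{k+1}}$, $ze_{\mu_{k+2}}$ on the layers $k,k+1,k+2$. The self-consistency equation becomes

$$
x=\tanh(\beta y\cos\phi),\qquad z=\tanh(\beta y\sin\phi),\qquad y=\tanh(\beta x\cos\phi+\beta z\sin\phi).
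\tag{C.1}
$$

Eliminating $x$ and $z$ gives $y=\psi(y)$. The function $\psi$ is increasing and strictly concave for $y>0$, with $\psi(0)=0$ and $\psi'(0)=\beta^2>1$. It therefore has a unique positive fixed point. There $\psi'(y)<1$, so the fixed point depends smoothly on $\phi\in[0,\pi/2]$.

The susceptibility is $\chi=\operatorname{diag}(1-x^2,1-y^2,1-z^2)\otimes\mathrm{Id}$. Hence

$$
\|\chi^{1/2}A\chi^{1/2}\|^2=\beta^2(1-y^2)\big[(1-x^2)\cos^2\phi+(1-z^2)\sin^2\phi\big]=\psi'(y)<1 .
$$

Let $m_\beta$ be the positive root of $m=\tanh\beta m$. The solution is $(m_\beta,m_\beta,0)$ at $\phi=0$ and $(0,m_\beta,m_\beta)$ at $\phi=\pi/2$. Consecutive pieces therefore join continuously. By compactness they form a stable branch, which also satisfies the hypothesis of Theorem 1(c).

Theorem 1 now gives Theorem 3 from local equilibrium. Here $x_\beta$ is the value of $\min\{x,y,z\}$ at $\phi=\pi/4$, and

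$$
Z_\beta=\frac\pi2\int_0^{\pi/2}\Big(\frac{(\partial_\phi x)^2}{1-x^2}+\frac{(\partial_\phi y)^2}{1-y^2}+\frac{(\partial_\phi z)^2}{1-z^2}\Big)d\phi .
$$

### C.2 The optimal pulse

In this subsection $C$ and $c$ are absolute, and $G$ is large. It suffices to treat $0\le s\le1$, where

$$
\theta^0=a\Pi_0^{\mathsf T}m^1+b\Pi_2m^2,\qquad
\theta^1=a\Pi_0m^0+G\Pi_1^{\mathsf T}m^2,\qquad
\theta^2=G\Pi_1m^1+b\Pi_2^{\mathsf T}m^0 .
$$

Let $\mathcal B$ be the closed ball of radius $e^{-\sqrt G}$ around $(e_{\mu_1},e_{\mu_2})$. Given $(m^1,m^2)\in\mathcal B$, compute $\theta^0$, set $m^0=\Phi(\theta^0)$, and define

$$
\Psi_s(m^1,m^2)=(\Phi(\theta^1),\Phi(\theta^2)).
$$

Bessel's inequality gives $|m^0|\le1$.

We claim that, for $j=1,2$,

$$
\theta^j=\lambda_j(e_{\mu_j}+z_j),\qquad\lambda_j\ge G,\qquad|z_j|\le C/\sqrt G .
$$

Take $j=1$. If $a\le\sqrt G$, the claim holds with $\lambda_1=G$. If $a>\sqrt G$, then $b=0$ and $m^0=e_{\mu_0}+O(Ge^{-\sqrt G})$, so it holds with $\lambda_1=G+a$. The case $j=2$ is symmetric.

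Hoeffding's inequality gives $\mathbb P(|\xi\cdot z_j|>\frac12)\le2e^{-cG}$. Outside this event, $\xi_{\mu_j}\,\xi\cdot\theta^j\ge G/2$. By Cauchy–Schwarz,

$$
|\Phi(\theta^j)-e_{\mu_j}|+\|\chi(\theta^j)\|\le Ce^{-cG}\qquad(j=1,2).
\tag{C.2}
$$

Every first derivative of $\Psi_s$, in $m$ or in $s$, contains a factor $\chi(\theta^j)$. The other factors are polynomial in $G$, because $|d'|\le CG^{3/2}$. Thus $\Psi_s$ is a contraction of $\mathcal B$. Its fixed point is continuous and piecewise $C^1$, with

$$
|\bar m^j-e_{\mu_j}|+|(\bar m^j)'|\le Ce^{-cG}\qquad(j=1,2).
$$

At an integer $s$ only two links are active, both with gain $G$. The solution of (C.1) with $\beta=\sqrt2G$ and $\phi=\pi/4$ lies within $Ce^{-cG}$ of the pure triplet. By uniqueness in $\mathcal B$, it is the endpoint of both adjacent pieces. So the pieces join.

The matrix $A_s$ has no block from layer 0 to itself. Hence (C.2) gives $\|\chi^{1/2}A\chi^{1/2}\|\le Ce^{-cG}\le\frac12$. We have a stable branch whose constant depends only on $G$.

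By (C.2), layers 1 and 2 contribute $O(e^{-cG})$ to the friction. For layer 0, distinguish whether $\xi_{\mu_0}$ and $\xi_{\mu_3}$ agree. They disagree with probability at most $\frac12$, so

$$
\zeta\le\tfrac12d'^2\operatorname{sech}^2d+(a'+b')^2\operatorname{sech}^2(a+b)+Ce^{-cG}
\le\frac{\ell^2}2+CG^3e^{-2\sqrt G}+Ce^{-cG}.
$$

Since $\ell\le\pi+2/\sqrt G$, we obtain $\zeta\le\pi^2/2+C/\sqrt G$. Theorem 1 gives Theorem 4(i) from local equilibrium.

For (ii), (P2) at $\theta=0$ shows that distinct patterns have Hamming distance at least $(1-\kappa)N/2$. Take $\kappa\le\varepsilon$ and $\tau_0\ge1/\varepsilon$. Apply Theorem 2 to layer $k$ on $[k\tau,(k+1)\tau]$, and sum over $k$. At time 0, both permitted initial conditions have the required overlap.

### C.3 Starting from the clean triplet

For either pulse, consider the flow $\dot m=\Phi(A_0m)-m$ started at $(e_{\mu_0},e_{\mu_1},e_{\mu_2})$. It stays in the three-dimensional space of (C.1), where it preserves the coordinatewise order. It decreases from $(1,1,1)$ and is bounded below by the unique positive fixed point $\bar m_0$. It therefore comes within $r/4$ of $\bar m_0$ at some time $t_1$, independent of $N$ and $K$.

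Decrease $\kappa$, $\gamma_0$ and $1/\tau_0$ if necessary, with $2t_1\le\sqrt{\tau_0}$. By (P2), (A.3) and Gronwall's inequality, $\sigma(t_1)\in\Omega_{t_1/\tau}(r)$ with probability $1-o_*$. Hence (A.5) holds from time $t_1$ onward, and the argument of App. A.6 applies from that time. By (A.14), $\Sigma(t_1)\le CN$. This completes the proofs of Theorems 3 and 4. ∎
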